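# FINITE SUBPROBLEMS AND GLOBAL CONVERGENCE IN NONDIFFERENTIABLE CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Many nonlinear programming algorithms replace each function of the given problem by a simpler one, solve the resulting subproblem, and search in the direction of its solution. Han [7] proved global convergence of such a scheme with linearized constraints, a quadratic term whose matrix varies freely in a compact set of positive definite matrices, and a line search on an exact penalty function. Rosenberg [13] extended this result to convex programs whose functions need not be differentiable. He replaces each constraint by a convex minorant that has the correct value and subdifferential at the current point and varies continuously with that point.

These hypotheses can always be met by replacing a function with itself, but then nothing has been simplified. If the function is differentiable, one affine function suffices. This paper asks what happens in between. Which nondifferentiable functions can be replaced by something finite, such as a few linear inequalities or a semidefinite constraint, without losing global convergence? How large must the replacement be?

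Earlier work supplies sufficient conditions for convergence and examples of failure. Dennis, Li, and Tapia [1] use continuous models with the correct directional derivatives. Noll [11] and Drusvyatskiy, Ioffe, and Lewis [5] use models with uniformly small first-order error. Closest to Rosenberg's hypotheses are Demyanov's continuous hypodifferentials, for which Dolgopolik [2] gives existence theorems, a calculus, and convergence rates. A hypodifferential may, however, involve infinitely many affine functions. In the other direction, Wolfe [16] showed that a descent method using only the current subdifferential can converge to a nonoptimal point. We know of no earlier condition on the models that is both necessary and sufficient, and of no determination of their least size.

We study *rules*, which assign to each point $y$ a convex minorant of a given function $f$ that agrees with $f$ at $y$. A rule may use complete knowledge of $f$ and may be discontinuous. It may not depend on the rest of the program or on past iterates. We call it globally convergent if the Han–Rosenberg algorithm converges on every regular program built from $f$, for every allowed sequence of matrices (the precise definition is in Section 3). We prove three things.

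- A rule is globally convergent if and only if every limit of its minorants, taken along points tending to $y$, has subdifferential $\partial f(y)$ at $y$. Any other rule fails on a projection problem with three constraints involving $f$. It fails for all large penalty parameters, with suitable matrices arbitrarily close to the true Hessian.

- The least number of affine pieces in a globally convergent rule is given exactly, in every dimension, by a recursion on the jumps of $\partial f$.

- A globally convergent rule can be drawn from one finite-parameter family, definable in an o-minimal structure, if and only if the subdifferentials of $f$ lie in such a family and their discontinuities are nested only to a finite depth. There is a similar criterion for countably many families. In both cases the rule can be chosen to satisfy Rosenberg's hypotheses.

The last obstruction occurs in ordinary problems. Let $\xi$ and $\zeta$ be independent Poisson variables with positive means, and consider the expected shortage
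$$f(x)=E\max(0,\xi-\zeta x),\qquad x\in R. \tag{1}$$
This function has no globally convergent rule whose minorants are described by finitely many linear, second-order cone, semidefinite, or exponential cone constraints. This remains true when their size may vary from point to point without bound.

Section 2 defines the algorithm, and Section 3 proves the convergence criterion. Sections 4 and 5 treat piecewise linear and nonlinear minorants, respectively. Section 6 discusses the scope of the results.

## 2. Models and Rules

Unless another domain is named, convex functions are finite on all of $R^m$. We write $B$ for the closed unit ball and $f'(y;d)$ for the directional derivative. Compact sets converge in the Hausdorff metric. Convex functions converge uniformly on bounded sets, which is equivalent to pointwise convergence (Theorem 10.8, [12]). The symbol $\otimes$ closes a proof.

A *model* of the convex function $f$ at $y$ is a convex function $M\le f$ with $M(y)=f(y)$. Necessarily $\partial M(y)\subset\partial f(y)$. The *tangent model* is
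$$T_y(x)=f(y)+f'(y;x-y)=f(y)+\max\{\langle u,x-y\rangle\mid u\in\partial f(y)\}.$$
A model at $y$ is *full* if $\partial M(y)=\partial f(y)$. This holds if and only if $M\ge T_y$ near $y$, in which case $M\ge T_y$ everywhere.

The map $\partial f$ is closed and locally bounded (Theorems 24.4 and 24.7, [12]). Thus, if $y_i\to y$, some subsequence of $\partial f(y_i)$ converges, and every such limit is a compact convex subset of $\partial f(y)$. Also $\limsup T_{y_i}(x)\le T_y(x)$, and $T_{y_i}\to T_y$ if $\partial f(y_i)\to\partial f(y)$.

**LEMMA 1.** If $y_i\to y$ and $M_i$ is a model at $y_i$, then a subsequence of $\{M_i\}$ converges to a model at $y$.

*Proof.* Choose $u_i\in\partial M_i(y_i)\subset\partial f(y_i)$. The $u_i$ are bounded, and $f(y_i)+\langle u_i,x-y_i\rangle\le M_i(x)\le f(x)$. Apply Theorem 10.9 of [12]. $\otimes$

A *rule* for $f$ assigns to each $y$ a model $M_y$ at $y$. A *limit model* at $y$ is a limit of models $M_{y_i}$ with $y_i\to y$, constant sequences being allowed. The rule is *faithful* if all its limit models are full. By Lemma 1, this means that
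$$\liminf_{i\to\infty}M_{y_i}(x)\ge T_y(x)\quad\text{for every }x\text{ whenever }y_i\to y. \tag{2}$$

We call a rule *continuous* if $M_y(x)$ is jointly continuous and each $M_y$ is full. This is the hypothesis placed on constraints in [13], with the auxiliary parameter used there held fixed. Continuous rules are faithful. So are rules satisfying $f(x)-M_{y'}(x)=o(\|x-y'\|)$ as $x,y'\to y$, for every $y$, since their limit models at $y$ differ from $f$ by $o(\|x-y\|)$.

Consider convex program $\mathcal C$:
$$\text{minimize } f_0(x)\quad\text{subject to } f_k(x)\le0,\quad k=1,\dots,p.$$
We call $\mathcal C$ *regular* if $f_0$ is bounded below, the feasible region is bounded, and some point satisfies all constraints strictly. Let
$$V=\sum_{k=1}^p\max(0,f_k),\qquad \theta_\rho=f_0+\rho V.$$
Given a rule $M^k$ for each $f_k$ and a symmetric positive definite matrix $G$, subproblem $\bar{\mathcal C}(y,G)$ is
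$$\text{minimize } M^0_y(x)+\tfrac12\langle x-y,G(x-y)\rangle\quad\text{subject to } M^k_y(x)\le0,\quad k=1,\dots,p.$$
It has a unique solution whenever $\mathcal C$ is feasible. Fix $x_0$, positive numbers $\rho$ and $\beta$, and a nonempty compact set $W$ of symmetric positive definite matrices.

**Algorithm $\mathcal A$** ([7], [13]). For $i=0,1,2,\dots$

1) choose any $G_i\in W$, let $z_i$ solve $\bar{\mathcal C}(x_i,G_i)$, and put $d_i=z_i-x_i$;

2) put $x_{i+1}=x_i+\alpha_id_i$, where $\alpha_i$ minimizes $\theta_\rho(x_i+\alpha d_i)$ over $0\le\alpha\le\beta$.

We omit the stopping test, since a run that stops can be regarded as repeating its last iteration.

## 3. The Global Convergence Criterion

The sufficiency proof follows the closed-map reasoning of Zangwill [17] and Rosenberg [13], with Lemma 1 taking the place of continuity.

**THEOREM 1.** Let $\mathcal C$ be regular and let the rules $M^0,\dots,M^p$ be faithful. For each $x_0$, $W$, and $\beta$ there is a number $\rho_0$ such that, if $\rho\ge\rho_0$, every sequence generated by Algorithm $\mathcal A$ is bounded and all its cluster points solve $\mathcal C$.

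*Proof.* We may assume $f_0\ge0$. The values $\theta_\rho(x_i)$ do not increase, so for $\rho\ge1$ the iterates lie in
$$Y=\{x\mid V(x)\le V(x_0)+f_0(x_0)\}.$$
This set is compact (Corollary 8.7.1, [12]). Choose $\hat x$ and $\gamma>0$ with $f_k(\hat x)\le-\gamma$ for $k\ge1$.

Let $(y,G)\in Y\times W$. Let $q$, $z$, and $\lambda$ be the objective function, the solution, and a multiplier vector of $\bar{\mathcal C}(y,G)$. Multipliers exist because $M^k_y(\hat x)\le-\gamma$ for $k\ge1$. The bounds in the proof of Lemma 1 give $a,b>0$, independent of $(y,G)$, such that $q(x)\ge a\|x\|^2-b$ for all $x$ and $q(\hat x)\le b$. Hence
$$a\|z\|^2-b\le q(z)\le q(\hat x)+\sum_{k=1}^p\lambda_kM^k_y(\hat x)\le b-\gamma\sum_{k=1}^p\lambda_k .$$
So $z$ is uniformly bounded and $\sum\lambda_k\le2b/\gamma$. For $\rho\ge\rho_0=\max(1,2b/\gamma)$, it follows that $z$ minimizes $q+\rho\sum_{k\ge1}\max(0,M^k_y)$.

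Let $y$ be a cluster point of $\{x_i\}$. Along a subsequence we have $x_i\to y$, $G_i\to G$, $z_i\to z$, and $M^k_{x_i}\to\bar M^k$, where each $\bar M^k$ is full at $y$. Put
$$\Theta=\bar M^0+\rho\sum_{k=1}^p\max(0,\bar M^k).$$
Then $\bar M^k(z)\le0$ for $k\ge1$, and $z$ minimizes $\Theta(x)+\frac12\langle x-y,G(x-y)\rangle$. Each $\bar M^k$ lies between $f_k$ and its tangent model at $y$. Therefore $\Theta'(y;\cdot)=\theta_\rho'(y;\cdot)$.

Suppose $z\ne y$. Then $\Theta(z)<\Theta(y)$, so $\theta_\rho(y+\alpha(z-y))<\theta_\rho(y)$ for some $\alpha\in(0,\beta]$. For large $i$ in the subsequence,
$$\theta_\rho(x_{i+1})\le\theta_\rho(x_i+\alpha d_i)<\theta_\rho(y).$$
This is impossible, since $\theta_\rho(x_i)$ decreases to $\theta_\rho(y)$. Thus $z=y$. Consequently $y$ is feasible and $\theta_\rho'(y;\cdot)\ge0$. So $y$ minimizes $\theta_\rho$ and solves $\mathcal C$. $\otimes$

For the converse, suppose that a rule for $f$ is not faithful. After a translation, we may assume that $f(0)=0$ and that some limit model at $0$ is not full. Let $X=(x^1,s^1,x^2,s^2,x^3,s^3,r)\in R^{3m+4}$, and let $e$ be the unit vector of the coordinate $r$. Program $\mathcal C^*$ is
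$$\text{minimize }\tfrac12\|X-e\|^2\quad\text{subject to } f(x^j)-s^j\le0\ \ (j=1,2,3),\quad\|X\|^2-4\le0 .$$
It is regular and has the unique solution $e$. In its subproblems, the two quadratic functions are linearized and each occurrence of $f$ is replaced according to the rule.

The rule may be defective only along a very sparse sequence, so we must make the line searches land on that sequence exactly. The three blocks will take turns. One moves away from a defective point, one returns to the origin, and one moves to the next defective point.

**THEOREM 2.** In this setting, let $0<\epsilon<1$ and $\beta>0$. There are a starting point, a number $\bar\rho$, and symmetric matrices $G_i$ with $\|G_i-I\|\le\epsilon$ such that, for all $\rho\ge\bar\rho$, Algorithm $\mathcal A$ applied to $\mathcal C^*$ generates one and the same sequence, which converges to an infeasible point.

*Proof.* Let $y_i\to0$ and $M_{y_i}\to M$, where $M$ is not full. Put $\sigma=f'(0;\cdot)$. There are $d$ and $\eta>0$ with
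$$M(d)\le\sigma(d)-8\eta. \tag{3}$$
Since $M$ has a subgradient at $0$ that lies in $\partial f(0)$, we have $M(d)\ge-\sigma(-d)$. Hence
$$\sigma(d)+\sigma(-d)\ge8\eta. \tag{4}$$
Both inequalities persist when $(d,\eta)$ is replaced by $(\tau d,\tau\eta)$ with $0<\tau<1$. Taking $\tau$ small, we may also assume that
$$f(-2d)\le2\sigma(-d)+\eta, \tag{5}$$
and that $\|d\|$, $|\sigma(\pm d)|$, and $\eta$ are as small as we wish.

Let $\alpha_i=2^{-i}$. Passing to a subsequence of $\{y_i\}$, we may assume $y_i/\alpha_i\to0$. Put $v_i=y_{i-1}+\alpha_{i-1}d$, so that $v_i/\alpha_i\to2d$. At iteration $i$, block $j$ is in phase $(i+j)\bmod3$ of the following table.

| Phase | $x^j$ before the step | Direction of $(x^j,s^j)$ | $x^j$ after the step |
|---|---|---|---|
| 0 | $y_i$ | $(d,\ \sigma(d)-6\eta)$ | $v_{i+1}$ |
| 1 | $v_i$ | $(-v_i/\alpha_i,\ 2\sigma(-d)+3\eta)$ | $0$ |
| 2 | $0$ | $(y_{i+1}/\alpha_i,\ 2\eta)$ | $y_{i+1}$ |

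Let $D_i$ consist of these three directions together with $r$-component $1$. Let $X_\infty$ have $x^j=0$, $s^j=-\eta$, and $r=0$, and define
$$X_i=X_\infty-\sum_{l\ge i}\alpha_lD_l .$$
Then $X_{i+1}=X_i+\alpha_iD_i$, the $x$-components are those in the table, and $X_i$ converges to the infeasible point $X_\infty$. It suffices to show that these are the steps of the algorithm for all $i$ beyond an index independent of $\rho$, since we may start there.

We first show that $X_i+D_i$ solves the subproblem. By (3), (5), and $M_y\le f$, the values of the three model constraints at this point have upper limits at most
$$M(d)+\eta-\sigma(d)+6\eta,\qquad f(-2d)+\eta-2\sigma(-d)-3\eta,\qquad \eta-2\eta .$$
Each is at most $-\eta$. Our scaling makes $X_i$ and $D_i-e$ as small as we wish for large $i$. Thus the fourth constraint, and hence its linearization, also holds. Put $w_i=e-X_i-D_i$ and
$$G_i=I+\frac{w_iD_i^t+D_iw_i^t}{\|D_i\|^2}-\frac{\langle w_i,D_i\rangle D_iD_i^t}{\|D_i\|^4}.$$
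Then $\|G_i-I\|\le3\|w_i\|/\|D_i\|\le\epsilon$ and $G_iD_i=e-X_i$. So the feasible point $X_i+D_i$ is the unconstrained minimum of the subproblem objective.

We next examine the line search. For large $i$, the first three constraints of $\mathcal C^*$ are violated near $X_{i+1}$ and the fourth is slack. In that neighborhood $V=\sum_j(f(x^j)-s^j)$. We compute the limits of the one-sided derivatives of $\alpha\mapsto V(X_i+\alpha D_i)$ at $\alpha_i$, block by block.

- *Phase 0.* Since $f$ is locally Lipschitz, $f(y_i+k\alpha_id)/\alpha_i\to k\sigma(d)$ for $k=0,1,2$. By convexity, both derivatives of $f(y_i+\alpha d)$ at $\alpha_i$ tend to $\sigma(d)$. The block contributes $6\eta$ on each side.
- *Phase 1.* The right and left derivatives of the term in $f$ are $\sigma(-v_i/\alpha_i)$ and $-\sigma(v_i/\alpha_i)$. The block contributes $-3\eta$ on the right and, by (4), at most $-19\eta$ on the left.
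- *Phase 2.* The $x$-direction tends to zero, so the block contributes $-2\eta$ on each side.

In total, the right derivative tends to $\eta$, and the left derivative has limit at most $-15\eta$. For large $i$ they are respectively above $\eta/2$ and below $-\eta/2$. Moreover $\alpha_i\le\beta$, and the derivative $\langle X_{i+1}-e,D_i\rangle$ of the objective has absolute value at most $2$. Hence, for $\rho\ge\bar\rho=5/\eta$, the convex function $\theta_\rho(X_i+\alpha D_i)$ has its unique minimum at $\alpha_i$. $\otimes$

Fix a rule for $f$. We say that a convex program is *built from $f$* if each of its functions is of one of two kinds. It is either differentiable, and then modeled by its linearization, or of the form $f(Ax+b)+\langle c,x\rangle+\gamma$, and then modeled at $y$ by $M_{Ay+b}(Ax+b)+\langle c,x\rangle+\gamma$. The rule is *globally convergent* if the conclusion of Theorem 1 holds for every regular program built from $f$.

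**COROLLARY 2.1.** A rule is globally convergent if and only if it is faithful.

*Proof.* Condition (2) is preserved by affine substitution and by adding affine functions. It holds for linearizations, since a differentiable convex function is continuously differentiable. Now apply Theorems 1 and 2. $\otimes$

## 4. Finite Subproblems: Part 1

A *cut* is an affine minorant of $f$. An *$N$-cut rule* is one in which each model is the maximum of at most $N$ cuts. Such rules yield quadratic programming subproblems.

For $K\subset\partial f(y)$, let $\ell(y,K)$ be the number, possibly infinite, of extreme points of $\partial f(y)$ outside $K$. Put $E_1=R^m$. For $j\ge2$, let $E_j$ be the closure of the set of points $y$ such that either

i) $\partial f(y)$ has at least $j$ extreme points, or

ii) for some $i$ with $1\le i<j$ there are $y_n\in E_i$ with $y_n\to y$, $\partial f(y_n)\to K$, and $\ell(y,K)\ge j-i$.

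The idea of adding up jumps along iterated limits is familiar from the theory of Baire class one functions [10].

The sets $E_j$ decrease, by induction. Clearly $E_2\subset E_1$. For $j\ge2$, a point that qualifies for $E_{j+1}$ through i), or through ii) with $i<j$, also qualifies for $E_j$. When $i=j$, the same follows from $E_j\subset E_{j-1}$.

**THEOREM 3.** Let $N\ge1$. A convex function $f$ has a globally convergent $N$-cut rule if and only if $E_{N+1}$ is empty.

*Proof.* By Corollary 2.1, we may work with faithful rules.

*Necessity.* A cut $a$ with $a(y)\ge f(y)-\epsilon$ has slope of norm at most $\max_{y+B}f-f(y)+\epsilon$. By compactness, the slopes of such cuts approach $\partial f(y)$ uniformly as $\epsilon\to0$. Also, $a(x)\le\frac12a(y)+\frac12f(2x-y)$ for every cut. Hence each sequence of cuts has a subsequence that converges to a cut or tends pointwise to $-\infty$.

Let $M_x=\max(a^1_x,\dots,a^N_x)$ be faithful, with repetitions allowed. Let $F_j$ consist of the points $y$ with the following property: for each $\epsilon>0$ there is an $x$ within $\epsilon$ of $y$ such that $a^k_x(y)>f(y)-\epsilon$ for at least $j$ indices $k$. The slope bound shows that $F_j$ is closed. Also $F_1=R^m$ and $F_{N+1}=\emptyset$. We prove $E_j\subset F_j$ by induction.

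We use the following observation. If a maximum of finitely many cuts is full at $y$, then $\partial f(y)$ is the convex hull of the slopes of those active at $y$. Every extreme point is therefore such a slope. In particular, a point satisfying i) lies in $F_j$.

Let $y$ satisfy ii), so that $y_n\in E_i\subset F_i$. Choose $x_n$ within $1/n$ of $y_n$ such that, for $i$ indices $k$, the cut $a^k_{x_n}$ exceeds $f(y_n)-1/n$ at $y_n$ and has slope within $1/n$ of $\partial f(y_n)$. Pass to a subsequence along which these indices are fixed and each of the $N$ cuts converges or tends to $-\infty$.

The $i$ chosen cuts converge to cuts active at $y$ with slopes in $K$. The maximum of all the limit cuts is a limit model, so it is full. By the observation, at least $\ell(y,K)$ further limit cuts are active at $y$. Since $i+\ell(y,K)\ge j$, we have $y\in F_j$. Taking closures completes the induction, and $E_{N+1}=\emptyset$.

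*Sufficiency.* Let $E_{N+1}=\emptyset$. Put $S_j=E_j\setminus E_{j+1}$, and let $U_j$ be the open set $R^m\setminus E_{j+1}$. If $y\in S_j$, then $\partial f(y)$ has at most $j$ extreme points, and
$$y_n\in S_i,\quad y_n\to y,\quad\partial f(y_n)\to K\quad\Longrightarrow\quad i\le j\ \text{ and }\ \ell(y,K)\le j-i. \tag{6}$$
Taking $i=j$ shows that the restriction of $\partial f$ to $S_j$ is continuous.

For $j=1,\dots,N$ we construct models $M^j_x$, $x\in U_j$, with at most $j$ cuts, whose limit models at points of $U_j$ are full. Then $M^N$ is the required rule. For $x\in S_j$ let $M^j_x=T_x$. This settles $j=1$. If $j>1$ and $E_j$ is empty, let $M^j=M^{j-1}$.

Otherwise, let $x\in U_{j-1}$, let $q$ be a nearest point of $E_j$, and put $\delta(x)=\|x-q\|>0$. Call an index $i<j$ *admissible* if $x\in U_i$ and there is a point $p\in S_i$ with
$$\|p-x\|\le\delta(x),\qquad M^i_x\ge T_p-\delta(x)\ \text{ on }p+B. \tag{7}$$
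The index $i$ for which $x\in S_i$ is admissible, with $p=x$. Take the largest admissible $i$. Let $M^j_x$ be the maximum of $M^i_x$ and at most $j-i$ additional cuts, chosen so that
$$\max_{q+B}\,(T_q-M^j_x) \tag{8}$$
is within $\delta(x)$ of its infimum over all such choices. This infimum is nonnegative.

Suppose $x_n\to y\in U_j$ and $M^j_{x_n}\to M$. We must show that $M$ is full.

First let $y\in S_h$ with $h<j$. Then $\delta(x_n)\to\delta(y)>0$, and $x_n\in U_h$ for large $n$. By the induction hypothesis and Lemma 1,
$$\limsup_{n\to\infty}\ \max_{y+B}\,(T_y-M^h_{x_n})\le0.$$
So $h$ is eventually admissible, with $p=y$. Along a subsequence, the largest admissible index is a fixed $i\ge h$ and $M^i_{x_n}$ converges. Its limit is full, because $y\in U_i$, and it lies below $M$. Thus $M$ is full.

Now let $y\in S_j$. If infinitely many $x_n$ lie in $S_j$, then $M=T_y$. Otherwise, let $p_n$ and $q_n$ be the points used at $x_n$. Both tend to $y$, since $\delta(x_n)\to0$. Pass to a subsequence along which the index $i$ is fixed, $\partial f(p_n)\to K$, and $M^i_{x_n}\to M'$.

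By (7), $K\subset\partial M'(y)$. By (6), at most $j-i$ extreme points $u$ of $\partial f(y)$ lie outside $K$. The maximum of $M'$ and the corresponding cuts $f(y)+\langle u,\cdot-y\rangle$ dominates $T_y$. Also, $q_n\in E_j\cap U_j=S_j$ for large $n$, so $T_{q_n}\to T_y$. Using these cuts as competitors, we see that the infimum of (8) at $x_n$ tends to zero. Hence (8) itself tends to zero, and $M\ge T_y$ near $y$. $\otimes$

For example, let $f(x_1,x_2)=(x_1^2+x_2^4)^{1/2}$. Its only point of nondifferentiability is the origin, where $\partial f(0)=[-1,1]\times\{0\}$. The gradients at $(0,1/n)$ tend to the midpoint of this segment. Thus $E_2=E_3=\{0\}$ and $E_4=\emptyset$. Exactly three cuts are needed, although no subdifferential has more than two extreme points.

## 5. Finite Subproblems: Part 2

A curved model can imitate a kink without having one, so counting cuts says nothing directly about nonlinear subproblems. We shall count parameters instead.

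Fix an o-minimal expansion of the real field [3], to which the word *definable* will refer. The semialgebraic sets are one example, and the real exponential field is another [15]. A *format with $n$ parameters* is a definable family $\{H(\cdot,a)\mid a\in A\}$ of convex functions on $R^m$, where $A\subset R^n$. A model $M$ at $y$ *has this format* if $h\mapsto M(y+h)-f(y)$ belongs to the family. Neither $f$ nor the rule is assumed to be definable.

For instance, fix a finite product $\mathcal K$ of orthants, second-order cones, semidefinite cones, and exponential cones, and fix the dimension of an auxiliary variable $v$. The finite-valued functions
$$h\mapsto\inf\{t\mid L(h,t,v)\in\mathcal K\text{ for some }v\},$$
with the affine map $L$ as parameter, constitute a format in the real exponential field. All models with a finite conic description of this kind therefore fall into countably many formats.

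For a closed set $Z\subset R^m$, put $Z^{[0]}=Z$. Let $Z^{[j+1]}$ be the closure of the set of discontinuities of the restriction of $\partial f$ to $Z^{[j]}$. The *depth* of $Z$ is the least $d\ge0$ with $Z^{[d+1]}=\emptyset$, or infinity if there is none. Up to indexing, this is Hertling's level of discontinuity [8]. We call $Z$ *tame* if the sets $\partial f(y)$, $y\in Z$, all belong to one definable family.

**LEMMA 2.** Let $P$ be the uniform closure of a definable family of continuous functions on $B$ with parameter set $A\subset R^n$. There is a definable family $\{g_c\mid c\in Q\}$ such that $\dim Q\le n$ and $c\mapsto g_c$ is a homeomorphism from $Q$, with its Euclidean topology, onto $P$.

*Proof.* The uniform limits of a definable family form a definable family (van den Dries [4]; see Corollary 2.9, [14]). Choosing representatives definably makes $P$ a separable definable metric space. Every such space is definably homeomorphic to a definable set with its Euclidean topology (Theorem 7.1, Walsberg [14]). This gives $Q$. The original family corresponds to a dense subset of $Q$ that is a definable image of $A$. Neither definable maps nor closures raise dimension (Chapter 4, [3]). $\otimes$

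**LEMMA 3.** Suppose that a faithful rule uses one format with $n$ parameters at all points of a set $X$. Then the closure $Z$ of $X$ is tame and has depth at most $n$.

*Proof.* Apply Lemma 2 to the format restricted to $B$, and put $\Phi(c)=\partial g_c(0)$. Let $Q_0=Q$, and let $Q_{j+1}$ be the closure in $Q$ of the set of discontinuities of $\Phi$ restricted to $Q_j$. These sets are definable.

Apply Lemma 2 again, this time to the support functions of the sets $\Phi(c)$. It allows us to regard $\Phi$ as a definable map into a Euclidean space. Partition $Q_j$ into finitely many cells on which this map is continuous. Each discontinuity then lies in the frontier of a cell. Since frontiers have smaller dimension (Chapter 4, [3]), we have $\dim Q_{j+1}<\dim Q_j$ whenever $Q_j\ne\emptyset$. Thus $Q_{n+1}=\emptyset$.

For $y\in Z$, let $\Gamma(y)$ be the set of $c\in Q$ such that $g_c$ is the uniform limit on $B$ of functions
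$$h\mapsto M_{x_i}(x_i+h)-f(x_i),\qquad x_i\in X,\quad x_i\to y.$$
By Lemma 1, $\Gamma(y)$ is nonempty. By faithfulness, $\Phi(c)=\partial f(y)$ for $c\in\Gamma(y)$. Hence $Z$ is tame.

If $y_i\to y$ and $c_i\in\Gamma(y_i)$, then a subsequence of $\{c_i\}$ converges to a point of $\Gamma(y)$. To see this, approximate $g_{c_i}$ within $1/i$ by the displayed function at some $x_i\in X$ within $1/i$ of $y_i$. Then apply Lemma 1 and the homeomorphism. In particular, for each $j$, the set of $y$ for which $\Gamma(y)$ meets $Q_j$ is closed.

We claim that this set contains $Z^{[j]}$. This holds for $j=0$. Assume it for $j$, and let $y$ be a discontinuity of $\partial f$ on $Z^{[j]}$. Choose $y_i\to y$ in $Z^{[j]}$ with $\partial f(y_i)$ bounded away from $\partial f(y)$ in the Hausdorff metric, and choose $c_i\in\Gamma(y_i)\cap Q_j$. A subsequence converges to some $c\in\Gamma(y)\cap Q_j$. As $\Phi(c_i)$ does not tend to $\Phi(c)$, we have $c\in Q_{j+1}$. Taking closures proves the claim. Therefore $Z^{[n+1]}=\emptyset$. $\otimes$

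The next construction uses Dugundji's extension formula [6].

**LEMMA 4.** Let $\{Z_k\}$ be a finite or infinite sequence of nonempty closed sets. Suppose each $y\in R^m$ lies in all but finitely many of them, and lies in some $Z_k$ on which the restriction of $\partial f$ is continuous at $y$. Then $f$ has a continuous rule $M_y=\max_kL^k_y$, where each $L^k_y$ is a convex combination of at most $m+1$ tangent models and $L^k_y=T_y$ for $y\in Z_k$.

*Proof.* Cover the complement of $Z_k$ by the open balls with center $c\notin Z_k$ and radius $\frac12\operatorname{dist}(c,Z_k)$. This complement has covering dimension at most $m$. So there is a subordinate locally finite continuous partition of unity $\{\varphi_\nu\}$ with at most $m+1$ nonzero terms at each point.

Let $p_\nu$ be a point of $Z_k$ nearest to the center of a ball containing the support of $\varphi_\nu$. Then $\|p_\nu-y\|\le3\operatorname{dist}(y,Z_k)$ whenever $\varphi_\nu(y)>0$. Define
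$$L^k_y=\sum_\nu\varphi_\nu(y)T_{p_\nu}\quad(y\notin Z_k),\qquad L^k_y=T_y\quad(y\in Z_k).$$
The maximum $M_y$ has finitely many distinct terms, and $T_y\le M_y\le f$.

Fix $x$ and let $y_i\to y$. For the finitely many $k$ with $y\notin Z_k$, we have $L^k_{y_i}(x)\to L^k_y(x)$. For every other $k$, the tangent models in $L^k_{y_i}$ are taken at points of $Z_k$ within $4\|y_i-y\|$ of $y$. The maximum over these $k$ therefore has upper limit at most $T_y(x)$. By hypothesis, one of these terms converges to $T_y(x)$. Thus $M_{y_i}(x)\to M_y(x)$. The convergence is uniform on bounded sets, which gives joint continuity. $\otimes$

**THEOREM 4.** For a convex function $f$, the following are equivalent:

i) $f$ has a globally convergent rule that uses one format;

ii) $f$ has a continuous rule that uses one format;

iii) $R^m$ is tame and has finite depth $d$.

In this case, every format that serves in i) has at least $d$ parameters. The models in ii) can be taken to be maxima of $d+1$ convex combinations of at most $m+1$ tangent models.

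*Proof.* Corollary 2.1 shows that ii) implies i). Together with Lemma 3, it shows that i) implies iii) and gives the bound on the parameters.

Given iii), apply Lemma 4 to $Z^{[0]},\dots,Z^{[d]}$, where $Z=R^m$. Each tangent model is a constant plus a translated support function of a compact set from one definable family. Maxima of $d+1$ convex combinations of $m+1$ such functions constitute a format. $\otimes$

The bound on the parameters can be attained. For $f(x)=\sum_{j=1}^m|x_j|$ the depth is $m$, and the rule $M_y=f$ uses a format with $m$ parameters.

When subproblems may grow without bound, finite depth is replaced by piecewise continuity in the sense of Jayne and Rogers [9].

**THEOREM 5.** For a convex function $f$, the following are equivalent:

i) $f$ has a globally convergent rule that uses countably many formats;

ii) $f$ has a continuous rule that uses countably many formats;

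iii) $R^m$ is a countable union of closed tame sets, on each of which the restriction of $\partial f$ is continuous.

*Proof.* Again ii) implies i). Assume i), and let $Z$ be the closure of the set on which a given format is used. By Lemma 3, $Z$ is tame and is the union of finitely many sets $Z^{[j]}\setminus Z^{[j+1]}$. Each of these is a countable union of closed sets, and the restriction of $\partial f$ to it is continuous. This proves iii).

Given iii), take finite unions to make the sequence of closed sets increasing. This preserves tameness and continuity. Lemma 4 now gives a continuous rule. Each of its models is built from finitely many tangent models, all taken at points of one of the tame sets. Countably many formats therefore suffice. $\otimes$

In one variable, all three theorems reduce to statements about the set $\Lambda$ of kinks, that is, points of nondifferentiability. Put $\Lambda_0=\Lambda$, and obtain $\Lambda_{j+1}$ by deleting the isolated points of $\Lambda_j$. A set is *scattered* if each of its nonempty subsets has an isolated point.

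**COROLLARY 5.1.** Let $f:R\to R$ be convex.

i) There is a globally convergent $N$-cut rule if and only if $\Lambda_{N-1}=\emptyset$.

ii) If some globally convergent rule uses one format with $n$ parameters, then there is a globally convergent $(n+1)$-cut rule.

iii) There is a globally convergent rule using countably many formats if and only if $\Lambda$ is scattered.

*Proof.* Suppose $y_i\to y$, $y_i\ne y$, and $\partial f(y_i)$ converges. The limit is then a single endpoint of the interval $\partial f(y)$. Hence the discontinuities of $\partial f$ on a closed set are exactly the kinks that are accumulation points of that set, and each such limit at a kink misses exactly one extreme point. Since $\Lambda_j$ is closed in $\Lambda$, induction gives
$$E_{j+2}=R^{[j+1]}=\overline{\Lambda_j}.$$
Theorems 3 and 4 now give i) and ii).

For iii), every closed set is tame, since the subdifferentials are intervals. Suppose $\Lambda$ is scattered. A scattered subset of the line is a countable $G_\delta$ set. So $R$ is a countable union of singletons and closed sets containing no kinks, and Theorem 5 applies.

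Conversely, suppose $\Lambda$ has a nonempty subset $S$ without isolated points. By Baire's theorem, any countable closed cover of $R$ has a member containing a nonempty relatively open subset of $\overline S$. That member has a kink as an accumulation point. Thus condition iii) of Theorem 5 fails. $\otimes$

The function (1) has a kink at every positive rational $a/b$, contributed by the event $\xi=a$, $\zeta=b$. Its kinks are not scattered, which proves the assertion made in the Introduction.

## 6. Concluding Remarks

Rosenberg's continuity hypothesis is stronger than necessary for an individual rule, the exact requirement being (2). Theorems 4 and 5 show that it nevertheless excludes no function. Whenever one format, or countably many, can give a globally convergent rule, there is also a continuous rule with the same property. We have not determined whether continuity can require more cuts than the minimum in Theorem 3.

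The negative results concern rules that depend only on $f$ and the current point and that must work in every regular program built from $f$. They do not apply to bundle methods, which retain earlier cuts, or to random sampling. Theorem 2 uses three occurrences of $f$ and the freedom to vary the matrices, both of which are allowed in [13]. We make no necessity claim for a single occurrence or a fixed matrix.

Finally, the constructions in Sections 4 and 5 use global knowledge of $\partial f$. They determine which subproblems are possible, but give no rate of convergence and no bound on the work needed to form a subproblem.

## ABSTRACT

The Han–Rosenberg algorithm replaces the functions of a convex program by models and performs a line search on an exact penalty function. We consider rules that model a finite convex function $f$ by a convex minorant, exact at the current point and depending only on $f$ and that point. Such a rule gives convergence on all regular programs built from $f$, for all allowed sequences of quadratic terms, exactly when its limit models have the full subdifferential. For rules with this property, we determine the least number of affine pieces and characterize the functions that can be handled by one, or countably many, o-minimally definable families of models. In one variable, countably many families suffice exactly when the kinks form a scattered set.
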